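# HOW MANY NUMBERS REPLACE A ZERO? OPTIMAL EXACT STATE FOR GATED LOW-RANK TRAINING WITH GENERAL ANCHORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank slot with a zero gate still acts on training through its anchor penalty and the shared constraint. For an isotropic quadratic anchor, one scalar is known to reproduce this action exactly. We remove the isotropy hypothesis and determine how much state must then be kept. For every polynomial anchor on the removed coordinates, $N$ factor updates can be reproduced, rejected trials included, from a list whose length is bounded independently of the number of removed coordinates. For a quadratic anchor with $k$ distinct curvatures, the shortest continuous summary has exactly $\min\{k,2N+2\}$ entries. For degree $q\ge3$, the worst-case optimum is $(q-1)^{N^2}/(2N)!$ up to a factor $e^{O_q(N)}$, even among anchors arbitrarily close to the isotropic one. When all slots carry the same analytic penalty, the state is bounded in the number of slots exactly for polynomials, and also bounded in the horizon exactly for quadratics. We give computable certificates for these anchors. For quadratic anchors of condition number $\kappa$, we also show that small error $\varepsilon$ over an unlimited horizon costs $\Theta(\log\kappa\,\log(1/\varepsilon))$ numbers in the worst case.

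## 1 INTRODUCTION

An inactive slot keeps moving. Its factors no longer receive a loss gradient, but the anchor penalty pulls on them and the joint projection rescales them. Their motion changes the projection and the acceptance test for the surviving slots. To delete them without changing the run, one must keep enough information to predict that effect.

Adaptive low-rank methods produce such slots by design (Zhang et al., 2023; Ding et al., 2023). Anonymous (2026, Theorem 2) proved that certified zero slots can be replaced by their squared distance from the anchor. That theorem assumes the penalty $\frac\mu2\|\Theta-\Theta_w\|^2$, under which all removed coordinates shrink by a common factor. It does not cover a Fisher-weighted anchor (Kirkpatrick et al., 2017), or even different penalty weights on the two low-rank factors.

**One invariant for all anchors.** A factor update acts on the removed coordinates through two scalars: the step size and the projection multiplier. We record the final norm and penalty as functions of these scalars. This *response* reproduces every trial, and suitable losses reveal all of it. The smallest exact state can therefore be found by counting the degrees of freedom in the response.

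**Contributions.** Theorem 2 extends the exact reduction to general anchors and proves its converse. Theorem 3 gives the state sizes in Table 1, with lower bounds against every continuous encoding. Section 4 supplies certificates, and Section 5 treats unlimited horizons.

| Anchor on the $n$ removed coordinates | Optimal exact state for $N$ factor blocks |
|---|---|
| Isotropic quadratic (Anonymous, 2026) | $1$ |
| Quadratic with $k$ distinct curvatures | $\min\{k,2N+2\}$ |
| Isotropic quadratic plus coordinatewise quartic | $\min\{n,2\cdot3^N\}$ |
| Polynomial of degree $q\ge3$, worst case | $(q-1)^{N^2}e^{\pm O_q(N)}/(2N)!$ |
| One analytic nonpolynomial penalty on each coordinate | $n$ |

Table 1: Real numbers that must be kept. The first row is the earlier theorem and is the case $k=1$ of the second.

## 2 THE CONTINUATION PROBLEM WITH A GENERAL ANCHOR

**Slots and objective.** We use the solver of Anonymous (2026) and change only the penalty. Each adapted layer has weights $W=W_0+s\sum_j\gamma_jb_ja_j^\top$, and $(a_j,b_j,\gamma_j)$ is a *slot*. With all factors collected in $\Theta$ and an anchor $\Theta_w$, the objective is

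$$F=\mathcal L(\Theta,\gamma)+\Omega(\Theta-\Theta_w)+\lambda^\top\gamma,\qquad \|\Theta-\Theta_w\|\le R,\quad \gamma_j\in[0,1].\tag{1}$$

The loss $\mathcal L$ is a nonnegative $C^1$ function of the weights, and $\lambda\ge0$. Write $f=F-\lambda^\top\gamma$.

**Updates and time.** Factor blocks and gate blocks alternate. At inverse step $M>0$, a factor trial projects $\Theta-\nabla_\Theta f/M$ onto the ball. A gate trial minimizes $(\partial_{\gamma_j}f+\lambda_j)z+MD_h(z,\gamma_j)$ over $z\in[0,1]$ for each $j$. Here $D_h$ is the Bregman distance of a strictly convex $h\in C^1[0,1]$.

Let $\Delta$ be the displacement. Let $D$ be $\|\Delta\|^2/2$ for factors and the summed Bregman distance for gates. For fixed $0<\nu<1$ and $a_{\rm sl}\ge0$, a trial is accepted if and only if

$$f^+\le f+\langle\nabla f,\Delta\rangle+(1-\nu)MD+a_{\rm sl}\max(1,|f|).\tag{2}$$

A block ends at its first accepted trial. A horizon of $H\ge1$ blocks contains at most $N=\lceil H/2\rceil$ factor blocks.

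Let $C$ be a set of slots with zero gates. Split $\Theta-\Theta_w=(y,x)$, where $x\in\mathbb R^n$ belongs to $C$. The *observations* of a run are the retained candidates, the quantities $f,f^+,\langle\nabla f,\Delta\rangle,D$, the decisions and the controller states, at all trials.

**Assumption 1 (Execution class).** *The penalty is $\Omega(y,x)=\Omega_0(y)+P(x)$, with both terms nonnegative on the ball. The function $\Omega_0$ is $C^1$, and $P$ is real-analytic on $\mathbb R^n$ with $P(0)=0$. Arithmetic is exact. The controller chooses inverse steps and stopping deterministically from its own memory, the retained variables and past observations.*

**A radius that is not enough.** The following variant of an example of Anonymous (2026) shows what isotropy was doing. Take $y=0$, $R=M=1$, $\nu=1/4$, loss $2-2y$ on the ball, $\Omega_0=y^2/4$ and $P=x_1^2/8+x_2^2/4$. The residuals $(1/2,0)$ and $(0,1/2)$ have equal norms. They give $y^+=16/\sqrt{265}$ and $y^+=16/\sqrt{260}$. Both trials pass (2), because all curvatures are below $(1-\nu)M$.

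## 3 WHAT REPLACES THE RADIUS

For *controls* $c=(\alpha_k,\beta_k)_{k\le N}\in\mathbb R^{2N}$, define

$$X_0=x,\qquad X_k=\alpha_kX_{k-1}+\beta_k\nabla P(X_{k-1}),\qquad U_x(c)=\|X_N\|^2,\qquad V_x(c)=P(X_N).\tag{3}$$

The pair of functions $\mathcal R_x=(U_x,V_x)$ is the *response* of $x$. It involves neither the data nor the controller.

**Every trial is read from the response.** While the gates in $C$ are zero, $f=\bar f(y,\gamma)+P(x)$. A factor trial with projection multiplier $\eta$ therefore acts on the removed coordinates by the control $(\eta,-\eta/M)$. The control $(1,0)$ leaves them fixed.

In factor block $k$, write $X=X_{k-1}$. Substitute the committed controls in the first $k-1$ positions of $\mathcal R_x$, a free pair in position $k$, and $(1,0)$ afterwards. This gives

$$u(\alpha,\beta)=\|\alpha X+\beta\nabla P(X)\|^2,\qquad v(\alpha,\beta)=P(\alpha X+\beta\nabla P(X)).$$

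For every $M>0$, with $\hat y=y-\nabla_y\bar f/M$,

$$\begin{aligned}
\eta&=\min\Big\{1,\;R\big/\sqrt{\|\hat y\|^2+u(1,-1/M)}\Big\},\qquad y^+=\eta\hat y,\\
f&=\bar f(y,\gamma)+v(1,0),\qquad f^+=\bar f(y^+,\gamma)+v(\eta,-\eta/M),\\
2D&=\|y^+-y\|^2+u(\eta-1,-\eta/M),\\
\langle\nabla f,\Delta\rangle&=\langle\nabla_y\bar f,y^+-y\rangle+\tfrac12\,\partial_\beta u(\eta-1,-\eta/M).
\end{aligned}\tag{4}$$

We take $\eta=1$ if the square root vanishes. The last two lines hold because the removed displacement is $(\eta-1)X-(\eta/M)\nabla P(X)$.

**Certificates and summaries.** As in Anonymous (2026), $C$ is *certified* for $H$ blocks if $-\partial_{\gamma_j}\mathcal L\le\lambda_j$ for all $j\in C$ at every gate center reached within $H$ blocks while the gates in $C$ have stayed zero.

Fix $P$, $R$ and $N$. A *continuation* is a choice of all other ingredients: retained layers and slots, their current values, $\Omega_0$, the loss, $\lambda$ and the controller. Residuals $x,x'$ in the open ball $\mathbb B=\{\|x\|<R\}$ are *equivalent* if their observations over $2N$ blocks agree in every continuation where both are feasible and certified.

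An *exact summary* of size $d$ is a continuous map $S:\mathbb B\to\mathbb R^d$ such that $S(x)=S(x')$ implies equivalence. Let $d_N(P)$ be the least such $d$. The decoder is unrestricted and knows $P$. Continuity excludes packing many reals into the digits of one.

**Theorem 2 (Exact reduction for general anchors).** *Let Assumption 1 hold.*

1. *If $C$ is certified for $H$ blocks, then the retained state and $\mathcal R_x$ reproduce all observations of those blocks through (4). This includes rejected trials and any earlier stop.*
2. *Two residuals $x,x'\in\mathbb B$ are equivalent if and only if $\mathcal R_x=\mathcal R_{x'}$.*

*Proof.* For part 1, we induct over trials. The hypothesis is that the retained and controller states agree, the gates in $C$ are zero, and the true removed residual is given by (3) at the committed controls.

In a factor trial, (4) gives the true candidate and comparison quantities. In a gate trial, the objective of a gate $j\in C$ has derivative $\partial_{\gamma_j}\mathcal L+\lambda_j+M(h'(z)-h'(0))$, which is positive for $z>0$. That gate stays at zero and contributes nothing to $D$ or $\langle\nabla f,\Delta\rangle$. The other gate candidates depend only on retained variables, and $V_x$ supplies the term $P(X_k)$ in $f$ and $f^+$.

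In either case the decisions and the next controller states agree, so the hypothesis persists. This proves part 1 and the "if" direction of part 2. Appendix A proves the converse. □

For $q\ge2$, put

$$p=q-1,\qquad e_N=1+p+\dots+p^{N-1},\qquad J_q(N)=2+qe_N.$$

Thus $J_2(N)=2N+2$ and $J_4(N)=2\cdot3^N$.

**Theorem 3 (Optimal exact state).** *Let $N\ge1$, and let $P$ be as in Assumption 1.*

*(a) If $P(x)=\frac12x^\top Qx$ with $Q$ symmetric, and $\operatorname{spec}Q$ is its set of distinct eigenvalues, then*
$$d_N(P)=\min\{|\operatorname{spec}Q|,\;2N+2\}.$$

*(b) If $P(x)=\frac\mu2\|x\|^2+\frac1q\sum_iw_ix_i^q$ with $q\ge3$ and all $w_i\ne0$, then $d_N(P)=\min\{n,J_q(N)\}$.*

*(c) For $q\ge3$, the supremum over all $n$ and all polynomials $P$ of degree at most $q$ satisfies*
$$4^{-N}\,\frac{p^{N(N-1)}}{(2N)!}\;\le\;\sup_P d_N(P)\;\le\;2(2q+4)^{2N}\,\frac{p^{N(N-1)}}{(2N)!}.$$
*The upper bound is achieved by storing coefficients of $\mathcal R_x$. For any $0<\delta<\mu$, the lower bound holds even among anchors with $\|\nabla^2P-\mu I\|_{\rm op}\le\delta$ on $\mathbb B$.*

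*(d) Let $P(x)=\sum_{j=1}^r\varphi(x_j)$ with $x_j\in\mathbb R^m$. If $\varphi$ is a polynomial of degree $q\ge3$, then*
$$\min\{r,J_q(N)\}\le d_N(P)\le\binom{qp^N+m}{m}.$$
*If $\varphi$ is not a polynomial, then $d_N(P)\ge r$.*

Appendix B proves (a), (b) and (d). Appendix C proves (c).

**The state in (a) and (b) is a list of moments.** After diagonalizing $Q$, case (a) has the form in (b) with $q=2$, $\mu=0$ and $w_i$ the eigenvalues. In both cases set

$$\theta_i=w_ix_i^{q-2},\qquad \sigma=\sum_ix_i^2\,\delta_{\theta_i},\qquad \zeta_j=\int\theta^j\,d\sigma.$$

Induction in (3) gives $(X_k)_i=x_i\pi_k(\theta_i)$, where $\pi_0=1$ and $\pi_k=(\alpha_k+\mu\beta_k)\pi_{k-1}+\beta_k\theta\pi_{k-1}^p$. Hence

$$U_x=\int\pi_N^2\,d\sigma,\qquad V_x=\frac\mu2U_x+\frac1q\int\theta\,\pi_N^q\,d\sigma.\tag{5}$$

Since $\deg\pi_N\le e_N$, the moments $\zeta_j$ with $0\le j<J_q(N)$ determine the response. In the quadratic case $\zeta_j=x^\top Q^jx$. These moments cost $N+1$ products with $Q$, after which both $x$ and $Q$ can be discarded. An accepted trial updates them by

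$$\zeta_j^+=\eta^2\big(\zeta_j-2\zeta_{j+1}/M+\zeta_{j+2}/M^2\big),\tag{6}$$

so the list loses two entries per factor block. When $Q=\mu I$, all moments are multiples of $\zeta_0$, and (4) and (6) become the reduction of Anonymous (2026).

**The same solver runs on virtual coordinates.** We use Gauss quadrature in the following form (Golub & Meurant, 2010). For a finitely supported positive measure on $\mathbb R$ and $t\ge1$, there is a positive measure with at most $t$ atoms that has the same moments of orders $0,\dots,2t-1$. Its atoms lie in the convex hull of the original support.

Apply this to $\sigma$ with $t=\lceil J_q(N)/2\rceil$. Represent an atom of mass $\tilde x^2>0$ at $\tilde\theta$ by a coordinate $\tilde x$ with penalty weight $\tilde\theta\tilde x^{2-q}$ and no effect on the loss. By (5) the response is unchanged. For a quadratic anchor, $N+1$ such coordinates replace the whole removed block.

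**Corollary 4 (When the state stays bounded).** *For $n\ge2$, $d_N(P)=1$ if and only if $P$ is a function of $\|x\|$. In the setting of Theorem 3(d), $d_N(P)$ is bounded in $r$ for fixed $N$ if and only if $\varphi$ is a polynomial. It is bounded in both $r$ and $N$ if and only if $\varphi$ is a quadratic form.*

The lower bounds so far concern summaries that serve every continuation, as the radius does in the isotropic case. For quadratic anchors, a single run already reveals all the moments.

**Corollary 5 (Necessary and sufficient information in one run).** *Let $P$ be quadratic. Fix a continuation in which $x$ and $x'$ are feasible and certified for $2N$ blocks. Suppose the run from $x$ completes $N$ factor blocks, each ending with $y\ne0$ and at least one ending with $\eta<1$. Then the two runs have the same observations if and only if $\zeta_j(x)=\zeta_j(x')$ for $0\le j\le2N+1$.*

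Appendix B proves both corollaries.

**Corollary 6 (Release times remain free).** *Suppose $C$ is certified for $H$ blocks and $P$ is a sum over disjoint groups of slots. Releasing the groups at arbitrary block boundaries leaves unchanged the observations on the slots outside $C$, the comparison quantities and the decisions.*

*Proof.* For given controls, (3) evolves each group separately, so responses add. At each release, add the group's current response for the remaining horizon. The functions $u$ and $v$ in (4) are then the same sums under every schedule. □

For quadratic anchors, the split between retained and removed coordinates in Assumption 1 can also be dropped.

**Proposition 7 (Coupled anchors).** *Let $\Omega=\Omega_0(y)+x^\top Zy+\frac12x^\top Qx$, and let $C$ be certified for $H$ blocks. The removed block can be replaced by at most $N+1+N\operatorname{rank}Z$ virtual coordinates without changing any observation.*

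*Proof.* Let $\mathcal K_k=\operatorname{span}\{Q^ix:0\le i\le k\}+\sum_{0\le i<k}Q^i\operatorname{range}Z$. Then $Q\mathcal K_{k-1}+\operatorname{range}Z\subseteq\mathcal K_k$. By induction, the removed gradient $QX+Zy$ and all removed candidates of factor block $k$ lie in $\mathcal K_k$. Restrict $\Omega$ to $x\in\mathcal K_N$, written in an orthonormal basis. This preserves every gradient, norm and penalty value that the run uses. The gates are handled as in Theorem 2. □

## 4 CERTIFYING ZEROS WITHOUT A COMMON SEGMENT

The certificates of Anonymous (2026) combine a loss budget with the fact that the removed residual moves along a segment. Their budget argument carries over. We replace the segment by a ball for each slot.

**The loss budget.** Comparing a candidate with its center gives $\langle\nabla f,\Delta\rangle+MD\le0$ for factors and $\langle\nabla f+\lambda,\Delta\rangle+MD\le0$ for gates. Since $0\le f\le F$, an accepted trial satisfies $1+F^+\le(1+a_{\rm sl})(1+F)$. Starting from objective value $F_0$, we obtain

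$$\mathcal L\le E_H:=(1+a_{\rm sl})^H(1+F_0)-1$$

throughout the horizon.

**A radius for each slot.** Let $R_j$ bound the norm of slot $j$'s residual $x_j$ at accepted points while the gates in $C$ stay zero. The choice $R_j=R$ is always valid.

A smaller choice is available if $P=\sum_jP_j(x_j)$, $0\preceq\nabla^2P_j\preceq\Lambda I$ on the ball, and accepted factor steps have $M\ge\Lambda/2$. Then $\nabla P_j(x_j)=\bar Qx_j$ with $\bar Q=\int_0^1\nabla^2P_j(tx_j)\,dt$, and $\|\eta(I-\bar Q/M)\|_{\rm op}\le1$. We may therefore take $R_j$ to be the current value of $\|x_j\|$.

**Proposition 8 (Checkpoint certificate).** *Suppose $\|\nabla_W\mathcal L\|_{\rm op}\le\Gamma\sqrt{\mathcal L}$ on the feasible set for each layer containing a slot of $C$. Let $A_j,B_j$ be the norms of the anchors of $a_j,b_j$. Then $C$ is certified for $H$ blocks if, for all $j\in C$,*

$$|s|\,\Gamma\sqrt{E_H}\,\Big(A_jB_j+R_j\sqrt{A_j^2+B_j^2}+R_j^2/2\Big)\le\lambda_j.$$

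*Proof.* We have $|\partial_{\gamma_j}\mathcal L|=|s\,b_j^\top\nabla_W\mathcal L\,a_j|\le|s|\Gamma\sqrt{E_H}\|a_j\|\|b_j\|$. Also $\|a_j\|\|b_j\|\le(A_j+t)(B_j+t')$ for some $t,t'\ge0$ with $t^2+t'^2\le R_j^2$. Bound the linear terms by Cauchy–Schwarz and use $tt'\le R_j^2/2$. □

For linear regression with half the mean squared error and input second-moment matrix $\Sigma$, one can take $\Gamma=\sqrt{2\|\Sigma\|_{\rm op}}$.

## 5 TRADING EXACTNESS FOR AN UNLIMITED HORIZON

By Theorem 3(a), exact state for a quadratic anchor grows with $N$ until it reaches $|\operatorname{spec}Q|$. Allowing a small error removes this growth.

Let $\operatorname{spec}Q\subset[\Lambda/\kappa,\Lambda]$ with $\kappa\ge4$. Call a sequence of controls $(\eta_k,-\eta_k/M_k)$ *stable* if $0<\eta_k\le1$ and $M_k\ge\Lambda$. The four current moments $\zeta_0,\dots,\zeta_3$ determine $u$ and $v$ in (4). An *$\varepsilon$-summary* is a continuous map on $\mathbb B$ from which, given any stable sequence of any length $k$, one can estimate $\zeta_j(X_k)$ within $\varepsilon R^2\Lambda^j$ for $j=0,\dots,3$.

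**Proposition 9 (Horizon-free state).** *For every such $Q$ and $0<\varepsilon<1$, there is an $\varepsilon$-summary of size $2\lceil\log_2\kappa\rceil\lceil\log_9(24/\varepsilon)\rceil$, realized by at most half as many virtual coordinates. If $\varepsilon\le(\log\kappa)^{-8}$, then for some such $Q$ every $\varepsilon$-summary has size at least $\lfloor\log(\kappa/2)\log(1/\varepsilon)/(2\pi^2)\rfloor$.*

Appendix D gives the proof. The estimate compares true and virtual coordinates under the same controls. It does not assert that the approximate solver makes the same decisions as the exact one.

## 6 WHAT THE COUNTS BUY

For any quadratic $P$, a horizon of 200 blocks needs at most 202 numbers, however many slots are removed. A single slot on a $4096\times4096$ layer has 8,192 factor coordinates. Higher-degree anchors give savings only over short horizons in the worst case. A coordinatewise $\log\cosh$ or pseudo-Huber anchor allows no exact continuous compression, even for one factor block. These results count real numbers in exact arithmetic. We report no experiments and make no claim about running time or floating-point stability.

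**Related guarantees and conclusion.** The solver, the certificate interface, the loss budget, the virtual coordinate and the isotropic reduction are due to Anonymous (2026). Our Corollaries 5 and 6 are the counterparts of that paper's Corollaries 3 and 4.

The quadratic upper bounds apply classical Krylov moment matching (Golub & Meurant, 2010). H.-Y. Wang et al. (2025) use moment matching to preserve the training of permutation-symmetric networks approximately, and L.-J. Wang et al. (2026) exhibit exact moment closures for network training. Identifying states by their responses comes from realization theory (Sontag, 1979).

The polynomial dichotomy is analogous to the Pitman–Koopman–Darmois theorem, and our rank argument follows the one used for sufficient statistics (Barankin & Katz, 1959). Exact state dimensions have recently been found for accumulated polynomial losses (Alvarez, 2026) and, by invariance of domain, for attention (He & Yu, 2026). Tree expansions and the independence of their terms are standard for B-series (Hairer et al., 2006). Proposition 9 combines dyadic Gauss rules (Greengard & Lin, 2000), the antipodal argument for nonlinear widths (DeVore et al., 1989), and Cauchy-matrix estimates related to those of Beckermann & Townsend (2017).

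The new results are the identification of the information that certified zero slots leave in the run for a general anchor, and the size of that information. One scalar suffices exactly for radial anchors. Every polynomial anchor admits an exact summary whose size is bounded independently of the removed dimension.

## A NECESSITY OF THE RESPONSE AND TWO DIMENSION LEMMAS

**Completion of the proof of Theorem 2.** Let $x$ and $x'$ be equivalent. Choose arbitrary numbers

$$0<\eta_k<1/3,\qquad M_k>\max\Big\{1,\ \sup_{\mathbb B}\|\nabla P\|/R\Big\},\qquad k=1,\dots,N.$$

We construct a continuation whose run from $x$ commits the controls $(\eta_k,-\eta_k/M_k)$. Let $X_k$ be the corresponding sequence (3).

*Setup.* Use one retained slot in its own $1\times(N+1)$ layer, with weight vector $w=\gamma ba$. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis. Start at the anchor $(a,b)=(\mathbf e_0,1)$ with $\gamma=1$, in a factor block. Take $\lambda=0$, $\Omega_0=\frac12\|\cdot\|^2$ and $\mathcal L=\ell(w)$. The loss derivatives of the gates in $C$ vanish, so both $x$ and $x'$ are certified. The controller proposes $M_k$ in factor block $k$.

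*Gradients.* Set $y_0=0$ and

$$\hat y_k=(1-1/M_k)y_{k-1}+(g_k/M_k)\mathbf e_k,\qquad y_k=\eta_k\hat y_k.$$

Here $g_k>0$ is chosen so that

$$(1-1/M_k)^2\|y_{k-1}\|^2+\|X_{k-1}-\nabla P(X_{k-1})/M_k\|^2+g_k^2/M_k^2=R^2/\eta_k^2.$$

This is possible when $(y_{k-1},X_{k-1})$ is feasible: the first two terms total at most $5R^2$, while the right side exceeds $9R^2$. Since $y_{k-1}\perp\mathbf e_k$, the point $(y_k,X_k)$ lies on the sphere of radius $R$, and the construction continues.

The points $w_k=\mathbf e_0+y_k$ are distinct. Prescribe $\nabla\ell(w_{k-1})=-g_k\mathbf e_k$ and $\nabla\ell(w_N)=0$. Each gradient is orthogonal to its base point, so $\partial_b\mathcal L=\partial_\gamma\mathcal L=0$ there. Hence $b$ and $\gamma$ do not move, every gate trial is accepted, and the $k$th factor candidate is $(y_k,X_k)$.

*Values.* Choose $\ell(w_0)=0$. Then choose $\ell(w_1),\dots,\ell(w_N)$ successively so small that (2) holds without slack. Bump functions give a smooth compactly supported $\ell$ with these values and gradients. Adding a constant makes it nonnegative and preserves acceptance.

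*Comparison.* The run from $x'$ has the same retained candidates and decisions. Since $\hat y_k\ne0$, it has the same multipliers $\eta_k<1$. Its last point is therefore also on the sphere, which gives $U_{x'}(c)=R^2-\|y_N\|^2=U_x(c)$. Equality of the final objectives gives $V_{x'}(c)=V_x(c)$. The controls obtained in this way fill an open subset of $\mathbb R^{2N}$. Responses are analytic in $c$, so they agree everywhere. □

**Lemma 10 (Rank).** *Let $\Phi$ be a $C^1$ map on $\mathbb B$ whose value at $x$ is determined by $\mathcal R_x$. If its Jacobian has rank $t$ at some point, then $d_N(P)\ge t$.*

*Proof.* The map $\Phi$ is injective on a small $t$-dimensional disc through that point. By Theorem 2, $S(x)=S(x')$ implies $\Phi(x)=\Phi(x')$ for every exact summary $S$. So $S$ is continuous and injective on the disc. By invariance of domain, an open $t$-dimensional disc has no continuous injection into $\mathbb R^d$ for $d<t$. □

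**Lemma 11 (Stacking).** *Let $\mathcal F$ be a family of penalties on $\mathbb R^m$, each satisfying the conditions on $P$ in Assumption 1. Let $\Phi_1,\dots,\Phi_t$ be linear functionals of the response whose values $\Phi_l(\varphi;x)$ are analytic in $x$. Suppose no nontrivial linear combination of them is constant in $x$ for all $\varphi\in\mathcal F$. Then, for each $r\ge t$, some $P=\sum_{j=1}^r\varphi_j(x_j)$ with $\varphi_j\in\mathcal F$ has $d_N(P)\ge t$.*

*Proof.* Consider the vectors of directional derivatives $(\partial_{\mathbf u}\Phi_l(\varphi;x))_{l\le t}$, over all $\varphi$, $x$ and directions $\mathbf u$. By hypothesis no nonzero vector is orthogonal to all of them, so they span $\mathbb R^t$. Choose a basis, given by triples $(\varphi_j,x_j,\mathbf u_j)$ for $j\le t$. Choose the remaining $\varphi_j$ arbitrarily.

Responses add over blocks. The basis vectors are therefore the derivatives of $(\Phi_l(P;\cdot))_l$ in direction $\mathbf u_j$ of block $j$. Their determinant is analytic in $(x_1,\dots,x_r)$ and not identically zero, so it is nonzero somewhere in $\mathbb B$. Apply Lemma 10. □

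## B MOMENTS AND SLOTWISE PENALTIES

Define $\psi_0(z)=1$ and $\psi_k=\psi_{k-1}+z\psi_{k-1}^p$. By induction, $\psi_k$ has degree $e_k=1+pe_{k-1}$, with $e_0=0$, and all its coefficients up to that degree are positive. Thus $\psi_N^q$ has positive coefficients in every degree $0,\dots,qe_N$.

**Proof of Theorem 3(a) and (b).** By (5), the first $J_q(N)$ moments form an exact summary. So does $x$ itself. In (a), so do the squared norms of the projections of $x$ onto the eigenspaces of $Q$. This proves the upper bounds.

For the lower bounds, take $\alpha_k=1-\mu\beta$ and $\beta_k=\beta$ for all $k$. Then $\pi_N(\theta)=\psi_N(\beta\theta)$. For $0\le j\le qe_N$, the coefficient of $\beta^j$ in $V_x-\mu U_x/2$ is a fixed positive multiple of $\zeta_{j+1}$. At $\beta=0$ we have $U_x=\zeta_0$. The response therefore determines all $J_q(N)$ moments. Their Jacobian is

$$\partial\zeta_j/\partial x_i=(2+j(q-2))\,x_i\,\theta_i^j.$$

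When all $x_i\ne0$, this is a Vandermonde matrix with rescaled rows and columns. Its rank is the smaller of $J_q(N)$ and the number of distinct $\theta_i$. That number is $|\operatorname{spec}Q|$ in (a). In (b) it is $n$ for generic $x$. Apply Lemma 10. □

**Proof of Theorem 3(d).** *Polynomial upper bound.* Each coefficient of the response has the form $\sum_jg(x_j)$, where $g$ is a polynomial on $\mathbb R^m$ of degree at most $qp^N$. It suffices to store this sum for each monomial $g$ of that degree or less.

*Polynomial lower bound.* Let $\varphi_{[q]}$ be the top homogeneous part of $\varphi$. Let $\mathbf u$ maximize $|\varphi_{[q]}|$ on the unit sphere. Then $\nabla\varphi_{[q]}(\mathbf u)=\chi\mathbf u$ with $\chi=q\varphi_{[q]}(\mathbf u)\ne0$.

For a single block, take $x=\rho\mathbf u$, $\alpha_k=1$ and $\beta_k=\beta$. Write $V_x=\sum_j\Phi_j(\rho)\beta^j$, a polynomial in $\rho$ and $\beta$. Put $\beta=z\rho^{2-q}$ and let $\rho\to\infty$. Since $\rho^{1-q}\nabla\varphi(\rho\,\cdot)\to\nabla\varphi_{[q]}$ locally uniformly, induction gives $X_k/\rho\to\psi_k(\chi z)\mathbf u$. Consequently

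$$\sum_j\rho^{-q-j(q-2)}\Phi_j(\rho)\,z^j\longrightarrow\varphi_{[q]}(\mathbf u)\,\psi_N(\chi z)^q.$$

The degree in $z$ is bounded, so the coefficients converge. For $0\le j\le qe_N$ the limit coefficient is nonzero, so $\Phi_j$ has degree exactly $q+j(q-2)$ in $\rho$.

Together with $\|x\|^2=\rho^2$, we have $J_q(N)$ linear functionals of the response with distinct positive degrees along this line. No nontrivial combination of them is constant. Apply Lemma 11 to any $\min\{r,J_q(N)\}$ of them, with $\mathcal F=\{\varphi\}$.

*Nonpolynomial case.* With first control $(\alpha,0)$ and all others $(1,0)$, a single block has $V_x=\varphi(\alpha x)$. Its Taylor coefficients in $\alpha$ are the homogeneous parts of $\varphi$ at zero. Infinitely many are nonzero, since otherwise analyticity would make $\varphi$ a polynomial. They have distinct positive degrees. Apply Lemma 11 to $r$ of them. □

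**Proof of Corollary 4.** If $P$ is radial, the response is invariant under rotations of $x$, so $\|x\|^2$ is an exact summary. Lemma 10 applied to $\|x\|^2$ shows that $d_N(P)\ge1$ always.

Conversely, let $d_N(P)=1$. By Lemma 10, the map $(\|x\|^2,P(x))$ has rank at most one on $\mathbb B$. Hence $\nabla P(x)$ is parallel to $x$ for $x\ne0$, and $P$ is constant on each centered sphere in $\mathbb B$. Analyticity extends this rotation invariance to $\mathbb R^n$.

If $\deg\varphi\le2$, then $\varphi$ is a quadratic form because it has a minimum of zero at the origin. Theorem 3(a) gives $d_N(P)\le m$. Theorem 3(d) covers the other cases. □

**Proof of Corollary 5.** Sufficiency follows from (5) and Theorem 2.

For necessity, equal observations give equal inverse steps. They also give equal multipliers $\eta_k$, because the accepted retained candidates are nonzero. Both runs thus have the same polynomials $\pi_k=\prod_{i\le k}\eta_i(1-\theta/M_i)$, of degree exactly $k$.

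Let $\sigma,\sigma'$ be the two measures. Equal objectives and equal inner products $\langle\nabla f,\Delta\rangle$ show that $\sigma-\sigma'$ annihilates

$$\theta\pi_k^2\quad(0\le k\le N),\qquad\theta\pi_{k-1}(\pi_k-\pi_{k-1})\quad(1\le k\le N).$$

These polynomials vanish at zero, and their degrees are $1,\dots,2N+1$. Hence $\zeta_1,\dots,\zeta_{2N+1}$ agree. At a block with $\eta_k<1$, both runs lie on the sphere, so $\sigma-\sigma'$ also annihilates $\pi_k^2$. Since $\pi_k(0)\ne0$, the moments $\zeta_0$ agree. □

## C GENERAL POLYNOMIAL ANCHORS

This appendix proves Theorem 3(c). Throughout, $p\ge2$.

**A lattice count.** Let $L(K)$ be the number of nonnegative integer sequences $(l_j,g_j)_{0\le j<N}$ with $\sum_j(l_j+g_j)p^{-j}\le K$. The corresponding real simplex has volume $K^{2N}p^{N(N-1)}/(2N)!$. The unit cubes based at its lattice points cover it. They lie in the simplex with parameter $K+4$, since $2\sum_jp^{-j}\le4$. Therefore

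$$K^{2N}\frac{p^{N(N-1)}}{(2N)!}\le L(K)\le(K+4)^{2N}\frac{p^{N(N-1)}}{(2N)!}.\tag{7}$$

We show that $L(1/2)\le\sup_Pd_N(P)\le2L(2q)$.

**Upper bound.** If $G$ is a polynomial of degree at most $t$, then

$$G(\alpha X+\beta\nabla P(X))=\sum_{l+i\le t}\alpha^l\beta^i\,G_{l,i}(X),\qquad\deg G_{l,i}\le l+pi.$$

Apply this repeatedly to $U_x$ or $V_x$, starting from step $N$. Consider a monomial that occurs, and let $(l_j,i_j)$ be its exponents of $(\alpha_{N-j},\beta_{N-j})$. With $t_0=q$ and $t_{j+1}=l_j+pi_j$, we have $g_j:=t_j-l_j-i_j\ge0$.

The sequence $(l_j,g_j)$ determines the monomial, and $t_{j+1}=pt_j-(p-1)l_j-pg_j$. Thus

$$0\le t_Np^{-N}=q-\sum_{j<N}\Big(\frac{p-1}{p}\,l_j+g_j\Big)p^{-j}\le q-\frac12\sum_{j<N}(l_j+g_j)p^{-j}.$$

Each of $U_x$ and $V_x$ is therefore supported on a fixed set of at most $L(2q)$ monomials. Their coefficients are polynomials in $x$, and by Theorem 2 they form an exact summary.

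**Lower bound, step 1: expansion in trees.** Consider $\varphi(x)=\sum_{i=2}^qT_i[x,\dots,x]/i$ on $\mathbb R^m$, with symmetric tensors $T_i$. Treat their distinct entries as indeterminates. For ordered rooted trees with at most $p$ children per vertex, define vectors

$$\mathbf v_\bullet=x,\qquad\mathbf v_{[\omega_1,\dots,\omega_t]}=T_{t+1}[\mathbf v_{\omega_1},\dots,\mathbf v_{\omega_t},\,\cdot\,].$$

By (3), $X_k=\sum_\omega c^{(k)}_\omega\mathbf v_\omega$. Here $c^{(k)}_\bullet=\alpha_k\cdots\alpha_1$, and for $\omega=[\omega_1,\dots,\omega_t]$,

$$c^{(0)}_\omega=0,\qquad c^{(k)}_\omega=\alpha_kc^{(k-1)}_\omega+\beta_k\prod_ic^{(k-1)}_{\omega_i}.\tag{8}$$

These polynomials have nonnegative coefficients and do not depend on the ordering of children. The polynomial $c^{(k)}_\omega$ is nonzero exactly when $\omega$ has height at most $k$, measured in edges.

Order monomials lexicographically, with $\beta_N>\dots>\beta_1>\alpha_N>\dots>\alpha_1$. The leading monomial in (8) comes from the second term, since only that term contains $\beta_k$. Suppose $\omega$ has height at most $N$, with $i_j$ internal vertices and $l_j$ leaves at depth $j$. By induction, the leading monomial of $c^{(N)}_\omega$ is

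$$\prod_{j=0}^{N-1}\beta_{N-j}^{\,i_j}\,\alpha_{N-j}^{\,l_0+\dots+l_j}.\tag{9}$$

It determines the *profile* $(i_j,l_j)_{j<N}$.

Joining the roots of $\omega$ and $\omega'$ by an edge gives an unrooted tree $\tau$. The inner product $\langle\mathbf v_\omega,\mathbf v_{\omega'}\rangle$ depends only on $\tau$. It is the contraction $I_\tau$ along the edges, with $x$ at each leaf and $T_i$ at each vertex of degree $i\ge2$. Collecting terms gives a finite sum over isomorphism classes,

$$U_x(c)=\sum_\tau C_\tau(c)\,I_\tau(T,x).\tag{10}$$

**Step 2: the contractions are independent.** Take $m$ at least the number of edges of every tree in (10). The polynomial $I_\tau$ is a sum of monomials, one for each labeling of the edges by $\{1,\dots,m\}$. Each vertex contributes the variable indexed by the labels of its incident edges.

An injective labeling gives a monomial in which each used label occurs exactly twice. Any labeled tree giving that monomial must use each label on exactly one edge. Its vertices are then the factors of the monomial, and two are adjacent exactly when they share a label. So that tree is isomorphic to $\tau$. Each $I_\tau$ thus contains a monomial occurring in no other, and the $I_\tau$ are linearly independent.

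**Step 3: there are many profiles.** Take a sequence counted by $L(1/2)$. Necessarily $l_0=g_0=0$. Put $i_0=1$ and $i_j=pi_{j-1}-l_j-g_j$. Then

$$i_j=p^j\Big(1-\sum_{j'\le j}(l_{j'}+g_{j'})p^{-j'}\Big)\in[p^j/2,\;p^j].$$

Since $p\ge2$, this gives $i_{j-1}\le i_j+l_j\le pi_{j-1}$. We can therefore attach $i_j$ internal vertices and $l_j$ leaves at depth $j$, giving each internal vertex at depth $j-1$ between one and $p$ children. Give each internal vertex at depth $N-1$ one leaf child. The result is a tree of height exactly $N$. Different sequences give different profiles, so we have $t=L(1/2)$ trees with distinct profiles.

**Step 4: distinct profiles give independent coefficients.** Join each such tree $\omega$ to the path $\omega_*$ of height $N$, rooted at an end. The resulting tree $\tau$ contains a path of $2N+1$ edges whose middle edge is the joining edge.

Suppose $\tau$ is written in any way as a join of two trees of height at most $N$. Neither part contains a path of more than $2N$ edges. The long path must therefore cross the joining edge, with at most $N$ edges on each side. That edge is its middle edge, so the decomposition is unique up to ordering. Hence $C_\tau$ is a positive multiple of $c^{(N)}_\omega c^{(N)}_{\omega_*}$.

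By (9), the polynomials $C_{\tau_1},\dots,C_{\tau_t}$ have distinct leading monomials, which we number as $\mathfrak m_1<\dots<\mathfrak m_t$. Let $\Phi_l$ be the coefficient of $\mathfrak m_l$ in $U_x$. The matrix of coefficients of $\mathfrak m_l$ in $C_{\tau_i}$ is triangular with nonzero diagonal. By (10) and step 2, the $\Phi_l$ are linearly independent polynomials in $(T,x)$. All of them vanish at $x=0$.

**Step 5: a nearly isotropic anchor.** Let $\mathcal F$ consist of the penalties $\varphi$ above with $\|\nabla^2\varphi-\mu I\|_{\rm op}\le\delta$ on the ball of radius $R$. Their tensors fill a neighborhood of $(\mu I,0,\dots,0)$. A combination of the $\Phi_l$ that is constant in $x$ for all $\varphi\in\mathcal F$ must vanish on this neighborhood. It is then the zero polynomial, so the combination is trivial.

Lemma 11 gives $P=\sum_j\varphi_j(x_j)$ with $d_N(P)\ge L(1/2)$. The Hessian of $P$ is block diagonal and within $\delta$ of $\mu I$ on $\mathbb B$. In particular $P$ is strongly convex and nonnegative there. Together with (7), this proves Theorem 3(c). □

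## D UNLIMITED HORIZONS

**Upper bound in Proposition 9.** Cover the spectrum by the intervals $[a,2a]$ with $a=2^{-i}\Lambda$, $1\le i\le\lceil\log_2\kappa\rceil$. Assign each eigenvalue to one interval. For each interval, store the first $2t$ moments of the corresponding part of $\sigma$. These are continuous in $x$. Replace that part by its Gauss rule with at most $t$ atoms.

After a stable sequence, $\zeta_j(X_k)=\int\theta^j\pi_k^2\,d\sigma$ with $\pi_k=\prod_i\eta_i(1-\theta/M_i)$. Fix an interval and put $\theta_0=3a/2$. The complex disc $|\theta-\theta_0|\le\theta_0$ lies in every disc $|\theta-M_i|\le M_i$. On it, $|\pi_k|\le1$, and so $|\theta^j\pi_k^2|\le8\Lambda^j$ for $j\le3$.

On the interval, $|\theta-\theta_0|\le\theta_0/3$. By Cauchy's estimates, the Taylor polynomial of degree $2t-1$ at $\theta_0$ approximates $\theta^j\pi_k^2$ within $12\Lambda^j9^{-t}$. The two measures have the same mass and integrate this polynomial identically. Summing over intervals bounds the error by $24R^2\Lambda^j9^{-t}$. Take $t=\lceil\log_9(24/\varepsilon)\rceil$.

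**Lower bound.** Let $n=\lfloor\log(\kappa/2)\log(1/\varepsilon)/(2\pi^2)\rfloor$, and assume $n\ge1$. Put $\delta=\log(\kappa/2)/n$ and $t_i=e^{-(i-1)\delta}\in[2/\kappa,1]$ for $i\le n$. Let $Q$ be diagonal with entries $\Lambda(1-\sqrt{1-t_i})\in[\Lambda/\kappa,\Lambda]$. With $\eta=1$ and $M=\Lambda$ at every step,

$$\zeta_0(X_k)=\sum_ix_i^2(1-t_i)^k.$$

Suppose an $\varepsilon$-summary has size less than $n$. For $\|\xi\|_\infty=1$, define $x(\xi)\in\mathbb B$ by $x_i=R\sqrt{(2+\xi_i)/(4n)}$. The Borsuk–Ulam theorem gives $\xi$ such that $x(\xi)$ and $x(-\xi)$ have the same summary. Hence $|\sum_i\xi_i(1-t_i)^k|\le4n\varepsilon$ for all $k\ge0$.

Average over $k$ with the probability weights $t_j(1+t_j)^{-k-1}$. This gives

$$|t_j(G\xi)_j|\le4n\varepsilon,\qquad G_{ij}=\frac1{t_i+t_j}.$$

The inverse of this Cauchy matrix is

$$(G^{-1})_{ij}=\frac{4t_it_ju_iu_j}{t_i+t_j},\qquad u_i=\prod_{l\ne i}\frac{t_i+t_l}{t_i-t_l}.$$

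Since $\log\coth$ is positive and decreasing,

$$\log|u_i|\le2\sum_{l\ge1}\log\coth(l\delta/2)\le\frac2\delta\int_0^\infty\log\coth(z/2)\,dz=\frac{\pi^2}{2\delta}.$$

Therefore $1=\|\xi\|_\infty\le16n^2\varepsilon\,e^{\pi^2/\delta}\le16n^2\sqrt\varepsilon$. But $\log\kappa\le\varepsilon^{-1/8}$ gives

$$16n^2\sqrt\varepsilon\le\frac4{\pi^4}\,\varepsilon^{1/4}\log^2(1/\varepsilon)\le\frac4{\pi^4}\Big(\frac8e\Big)^2<1,$$

a contradiction. □
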